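\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Reg}{\mathcal R}
\newcommand{\sA}{\mathsf A}
\newcommand{\sO}{\mathsf O}
\newcommand{\sD}{\mathsf D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf The Price of Structure in\\ Localized Structured Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A localized structured predictor scores the parts of its input with one shared model, and then solves a combinatorial problem that ties the parts together. We ask how much the second step can amplify the errors of the first. For independent parts we answer exactly: the worst excess risk over all output constraints and penalties, of any size, is an explicit functional of a single part. It exceeds the worst one-part classification regret only by a calibration term. One post-processing step, which does not know the structure, reduces this extra cost to $\tilde O(N^{-1/2})$ with $N$ labeled parts. Fast classification rates therefore transfer to all structures at once. In the kernel model of Ciliberto, Bach and Rudi, under a margin condition on a single part, we determine three sharp rates: $N^{-1/4}$ for their estimator with its prescribed regularization, $N^{-1/3}$ with the best regularization, and the minimax rate $N^{-2/5}$ after calibration. The upper bounds extend to dependent parts with bounded conditional densities.
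\end{abstract}

\section{Introduction}

Many structured predictors work in two steps. A local model estimates the cost of each label on each part of the input, such as a region, a token or an edge. A decoder then looks for the cheapest admissible labeling, such as a smooth segmentation, a grammatical tag sequence or a matching. Ciliberto, Bach and Rudi \cite{cbr} showed that locality helps the first step. With $n$ examples made of $|P|$ weakly dependent parts, they improve the excess risk bound $n^{-1/4}$ of \cite{crr} to $(n|P|)^{-1/4}$. Their treatment of the decoder does not use locality. It rests on a comparison inequality that is linear in the estimation error.

For a single part, a linear inequality is pessimistic. Under a margin condition a small error rarely changes the decision, and costs little when it does \cite{at}. This argument has been extended to structured prediction \cite{nbr,cabannes} and to contextual linear optimization \cite{hkm}; see also \cite{zvs} for the locally quadratic behavior of regret in a fixed linear program. The margin in these extensions concerns the whole output, and it degenerates when there are many parts. Already for unconstrained binary labels with independent uniform costs, the two best outputs typically differ in average loss by $O(|P|^{-2})$. Another line of work calibrates predictions against given decoders so as to compete with a given class of decision rules \cite{zhao,nrrx,matchings}, or handles constraints on population averages \cite{hlry}. To our knowledge, no fast rate relative to the Bayes predictor is known that holds uniformly over output structures and their size.

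This paper asks: {\em given the local model, what is the worst that an output structure can do to it?} We provide $1)$ an exact answer, in terms of one part only, $2)$ a post-processing step that makes a local model good for all structures simultaneously, and $3)$ matching upper and lower learning rates in the kernel model of \cite{cbr}.

\section{Decoding with Between- \& Within-locality}

An input is a family $x=(x_p)_{p\in P}$ of parts, and an output gives one of $K\ge2$ labels to each part. The vector $\varphi(y_p)\in\R^K$ lists the losses of the $K$ labels when the ground truth on part $p$ is $y_p$. We write $\mu$ for the law of $x_p$ when $p$ is uniform on $P$. Our first assumption follows from between-locality as defined in \cite{cbr}.

\begin{assumption}[Between-locality]\label{a:bl}
There is a function $g^*$ with $\E[\varphi(y_p)\mid x]=g^*(x_p)$ for every $p\in P$.
\end{assumption}

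Within-locality in \cite{cbr} bounds the correlation between two parts. A decoder sees all the parts together, so we need a conditional notion.

\begin{assumption}[Conditional within-locality]\label{a:wl}
There is $\Lambda\ge1$ such that, for every $p$, the law of $x_p$ given the other parts $x_{-p}$ has a density $w\le\Lambda$ with respect to $\mu$.
\end{assumption}

We regard $w$ as a random function, obtained by drawing $p$ uniformly and then $x_{-p}$, and write $\E_w$ for its expectation. For i.i.d.\ parts, $w\equiv1$ and $\Lambda=1$. The assumption allows long-range dependence. For a Gibbs field over an i.i.d.\ reference measure, in which the potentials involving any one site have total sup norm at most $J$, it holds with $\Lambda=e^{4J}$. It excludes overlapping input windows. It cannot be replaced by the within-locality of \cite{cbr}, as Theorem~\ref{t:lower}(d) shows.

\begin{example}[Amplification]\label{ex:amp}
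Let $K=2$. Suppose that the cost difference between the labels is i.i.d.\ uniform on $[t-\frac12,t+\frac12]$, and that the local model underestimates it by $2t$. Any threshold decision on one part loses $O(t^2)$. If all parts must receive the same label and $|P|\gg t^{-2}$, the decoder makes the wrong global choice and loses about $t$. The margin of the individual parts is lost.
\end{example}

\paragraph{Contributions.} We show that a near tie between two global regimes, as in this example, is the worst thing a structure can do, and that calibration protects against it. Below, $N$ is the number of independent labeled parts.

\begin{theorem}[Informal -- The Price of Structure]
For i.i.d.\ parts, the worst excess risk of a local model over all structures is, within a factor $2$, its worst one-part regret plus a calibration error. Under Assumptions~\ref{a:bl} and~\ref{a:wl}, one-part classifiers with worst regret $\varepsilon$ can be turned into a single local model whose excess risk under every structure is
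\[
\Lambda\varepsilon+\tilde O\big(\Lambda\sqrt{K/N}\big).
\]
In the kernel model with a one-part margin condition, this gives the minimax rate $N^{-2/5}$. Without calibration, the best rate of the kernel estimator is $N^{-1/3}$.
\end{theorem}

No constant depends on $|P|$ or on the structure.

\section{Problem Formulation}

Parts take values in a standard Borel space $\mathcal X$, and $P$ is finite. The loss on one part is $L(a,\eta)\in\mathcal I=[-\frac12,\frac12]$ for $a\in[K]=\{1,\dots,K\}$, and $\varphi(\eta)=(L(a,\eta))_{a\in[K]}$. We write $|v|$ for the sup norm of $v\in\R^K$.

\paragraph{Loss Made by Parts.} A {\em structure} is any function $\Omega:[K]^P\to\R\cup\{+\infty\}$ that is not identically infinite. It defines the loss and the risk
\[
\triangle(z,y)=\frac1{|P|}\Big(\sum_{p\in P}L(z_p,y_p)+\Omega(z)\Big),\qquad \mathcal E(f)=\E\,\triangle(f(x),y).
\]
We write $f^*$ for a minimizer of $\mathcal E$. Taking $\Omega=0$ on a set $Z$ and $+\infty$ elsewhere gives a loss by parts of \cite{cbr} with output space $Z$. With edges as parts and $K=2$, this covers matchings, paths and spanning trees. Finite values of $\Omega$ give known penalties, such as the boundary length of a segmentation.

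\paragraph{Scores and Decoding.} A {\em score} $Q$ is a Markov kernel from $\mathcal X$ to a bounded subset of $\R^K$. Bounded functions $g:\mathcal X\to\R^K$ are the deterministic case. The predictor $f_Q$ draws $v_p\sim Q(x_p)$ independently for each $p$, and returns the lexicographically first minimizer in
\begin{equation}\label{e:Phi}
\Phi(v)=\min_{z\in[K]^P}\ \sum_{p\in P}v_p(z_p)+\Omega(z).
\end{equation}
Its excess risk is $\Reg_\Omega(Q)=\mathcal E(f_Q)-\mathcal E(f^*)$.

\paragraph{One-part Problems.} A structure on a single part is an {\em offset} $b\in\R^K$. Let $m_b(v)=\min_a(v_a+b_a)$, and let $e_b(v)$ be the basis vector of the smallest minimizing label. A {\em classifier} $h$ maps $\mathcal X$ to the basis vectors of $\R^K$. Its regret at offset $b$ is
\[
R_b(h)=\int\big[\ip{g^*+b}{h}-m_b(g^*)\big]\,d\mu .
\]

\paragraph{Training Data.} We observe i.i.d.\ pairs $(\xi_i,\eta_i)_{i\le N}$ with $\xi_i\sim\mu$ and $\E[\varphi(\eta_i)\mid\xi_i]=g^*(\xi_i)$. Taking one random part from each of $n$ examples always gives $N=n$. If the pairs $(x_p,y_p)$ are i.i.d., taking all parts gives $N=n|P|$.

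\section{Algorithm}\label{s:alg}

\paragraph{Local Estimator.} Let $k$ be a kernel on $\mathcal X$, with Gram matrix $\mathbf G$ on the training parts. Set
\begin{equation}\label{e:krr}
\hat g_\lambda(\xi)=\sum_{i=1}^N\alpha_i(\xi)\varphi(\eta_i),\qquad \alpha(\xi)=(\mathbf G+N\lambda I)^{-1}\big(k(\xi_i,\xi)\big)_{i\le N}.
\end{equation}
Decoding $\hat g_\lambda$ gives the estimator of \cite{cbr} with the restriction kernel and with our $N$ pairs as auxiliary dataset. For independent parts, the regularization prescribed there is $\lambda\asymp N^{-1/2}$.

\paragraph{Calibration.} The post-processing step takes any finite set $\mathcal C$ of classifiers and $N$ fresh pairs. Let $\mathcal V\subset\mathcal I^K$ and $\mathcal B\subset[0,2]^K$ be the regular grids of mesh $1/N$. The set $\mathcal T$ of {\em tests} consists of the following maps on $\mathcal X\times\mathcal V$:
\[
(\xi,v)\mapsto h(\xi)\quad(h\in\mathcal C),\qquad\qquad(\xi,v)\mapsto-e_b(v)\quad(b\in\R^K).
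\]
There are at most $T=|\mathcal C|+K!\,(2N+1)^K$ of them (Appendix~\ref{app:cal}). Algorithm~\ref{alg} builds a score whose residual has no large positive correlation with any test.

\begin{algorithm}[t]
\caption{{\sc Calibrate}}\label{alg}
{\bf Input:} classifiers $\mathcal C$ and pairs $(\xi_i,\eta_i)_{i\le N}$. Set $\gamma=\Lambda^{-1}\sqrt{2\log (T)/N}$.

{\bf For} $i=1,\dots,N$:
\begin{enumerate}
\item For each $w$, define a distribution on $\mathcal T$ by $q_i^w(\tau)\propto\exp\big(\gamma\sum_{l<i}U_l(w,\tau)\big)$.
\item Set $\bar\tau_i(\xi,v)=\E_w\big[w(\xi)\sum_\tau q_i^w(\tau)\,\tau(\xi,v)\big]$.
\item For each $\xi$, let $Q_i(\xi)$ be the lexicographically first distribution on $\mathcal V$ such that
\[\E_{v\sim Q_i(\xi)}\ip{v-u}{\bar\tau_i(\xi,v)}\le\Lambda/N\quad\text{for all }u\in\mathcal I^K.\]
\item Set $U_i(w,\tau)=w(\xi_i)\,\E_{v\sim Q_i(\xi_i)}\ip{v-\varphi(\eta_i)}{\tau(\xi_i,v)}$.
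\end{enumerate}
{\bf Return} the score $\hat Q=\frac1N\sum_iQ_i$.
\end{algorithm}

The mechanism of the algorithm is not new. The two kinds of test express multiaccuracy and decision calibration \cite{zhao}, which are combined in the same way in omniprediction \cite{lossoi,okk}. Exponential weights with a minimax response are used for such tests in \cite{lnpr,nrrx}. Our contribution is to show that these tests on one part control every structure on any number of parts.

\begin{remark}[Cost and required knowledge]
The algorithm never uses $\Omega$. For i.i.d.\ parts it uses only the data, and evaluating $\hat Q(\xi)$ takes time $N^{O(K)}$ for fixed $K$. When moreover $K=2$, isotonic regression can replace it (Proposition~\ref{p:iso}). For dependent parts, step 2 requires the law of the unlabeled input. The estimator \eqref{e:krr} does not.
\end{remark}

\section{Generalization Properties over All Structures}\label{s:theory}

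\paragraph{The effect of the structure.} Fix a score $Q$, and draw $\xi\sim\mu$ and $v\sim Q(\xi)$. For a density $w$ define
\[
\sA_w(b)=\E\,w(\xi)\big[m_b(v)-m_b(g^*(\xi))\big],\qquad
\sO_w(b)=\E\,w(\xi)\ip{g^*(\xi)-v}{e_b(v)}.
\]
The first quantity measures how much the score overestimates the best achievable cost. The second measures how much it underestimates the cost of its own decision. We drop the subscript when $w\equiv1$. The regret of the randomized classifier $e_b(v)$ is $R_b(Q)=\sA(b)+\sO(b)$, so the worst one-part regret is the supremum of a sum. The worst structured regret turns out to be the sum of the suprema,
\[
\sD_w(Q)=\sup_{b\in\R^K}\sA_w(b)+\sup_{b\in\R^K}\sO_w(b).
\]

\begin{theorem}[Exact Comparison]\label{t:exact}
Under Assumptions~\ref{a:bl} and~\ref{a:wl}, every score and every structure satisfy
\[
\Reg_\Omega(Q)\le\E_w\sD_w(Q).
\]
If the parts $x_p$ are i.i.d.\ and $Q$ takes values in $\mathcal I^K$, then
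\[
\sD(Q)-\frac{3+\sqrt{\log|P|}}{\sqrt{|P|}}\ \le\ \sup_\Omega\Reg_\Omega(Q)\ \le\ \sD(Q).
\]
In particular, the supremum over all $P$ and $\Omega$ equals $\sD(Q)$.
\end{theorem}

Let $\operatorname{osc}\sO=\sup_b\sO(b)-\inf_b\sO(b)$. Since $\sA(b)=R_b(Q)-\sO(b)$ and $R_b(Q)\ge0$,
\[
\max\Big\{\sup_bR_b(Q),\ \operatorname{osc}\sO\Big\}\ \le\ \sD(Q)\ \le\ \sup_bR_b(Q)+\operatorname{osc}\sO .
\]
Thus a score is good for all structures if and only if it classifies one part well and has small calibration error $\operatorname{osc}\sO$. If $\E[g^*(\xi)\mid v]=v$, then $\sO\equiv0$ and no structure is worse than the worst single part.

\paragraph{The effect of calibration.} The calibration error involves only a $K$-parameter family of decisions. It can therefore be removed at a parametric rate, however hard $g^*$ is to estimate.

\begin{theorem}[Reduction to One Part]\label{t:cal}
Under Assumptions~\ref{a:bl} and~\ref{a:wl}, the output of Algorithm~\ref{alg} satisfies
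\[
\E\sup_\Omega\Reg_\Omega(\hat Q)\ \le\ \Lambda\max_{b\in\mathcal B}\min_{h\in\mathcal C}R_b(h)+10\Lambda\sqrt{\frac{\log T}{N}}.
\]
\end{theorem}

\begin{corollary}\label{c:black}
Suppose also that for each $b\in\mathcal B$ some learning algorithm has expected regret at most $\varepsilon$ at offset $b$ from $N$ pairs. Then $O(NK\log(KN))$ pairs suffice to build a score with
\[
\E\sup_\Omega\Reg_\Omega(\hat Q)\le2\Lambda\varepsilon+O\Big(\Lambda\sqrt{K\log(KN)/N}\Big).
\]
The implied constants are universal.
\end{corollary}

For two labels, a standard procedure is enough. Its one-part guarantees are studied in \cite{rossellini,gstt}, and Theorem~\ref{t:exact} extends them to all structures.

\begin{proposition}[Isotonic Calibration]\label{p:iso}
Let $K=2$, let the parts be i.i.d., and let Assumption~\ref{a:bl} hold. Fix $g:\mathcal X\to\R^2$ and put $r=g_1-g_2$. Let $\iota:\R\to[-1,1]$ be a nondecreasing least-squares fit of $\varphi(\eta_i)_1-\varphi(\eta_i)_2$ on $r(\xi_i)$. Then $\tilde g=(\iota\circ r,0)$ satisfies, with a universal constant $C$,
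\[
\E\sup_\Omega\Reg_\Omega(\tilde g)\le\sup_bR_b(e_b\circ g)+C/\sqrt N .
\]
\end{proposition}

\paragraph{Learning rates.} We now adopt the regularity condition of \cite{cbr}, and add a margin condition that involves one part and no structure.

\begin{assumption}[Regularity and local margin]\label{a:reg}
The kernel $k$ is measurable, satisfies $k(\xi,\xi)\le1$, and has a separable reproducing kernel Hilbert space $\mathcal F$. For every label $a$, $\|g^*_a\|_{\mathcal F}\le\mathsf g$. For $a\ne a'$ and $\xi\sim\mu$, the variable $g^*_a(\xi)-g^*_{a'}(\xi)$ has Lebesgue density at most $\kappa$.
\end{assumption}

\begin{theorem}[Learning Rates \& Structure]\label{t:rates}
Under Assumptions~\ref{a:bl}--\ref{a:reg} there is $C=C(K,\mathsf g,\kappa)$ such that the following hold for every $P$, every $\Omega$ and every $N\ge2$.
\begin{enumerate}
\item[(a)] For $N^{-2/3}\le\lambda\le1$, we have $\E\,\Reg_\Omega(\hat g_\lambda)\le C\Lambda\sqrt\lambda$. The choice $\lambda=N^{-2/3}$ gives $C\Lambda N^{-1/3}$.
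\item[(b)] Let $\lambda=N^{-3/5}$, and run Algorithm~\ref{alg} on $N$ further pairs with $\mathcal C=\{e_b\circ\hat g_\lambda:b\in\mathcal B\}$. Then $\E\,\Reg_\Omega(\hat Q)\le C\Lambda N^{-2/5}$. For $K=2$ and i.i.d.\ parts, isotonic calibration of $\hat g_\lambda$ has the same guarantee.
\end{enumerate}
\end{theorem}

The exponent $2/5$ is that of the one-part problem. The content of (b) is that no structure makes it worse.

\section{Lower Bounds}\label{s:lower}

The bounds above are sharp already for the centered Hamming loss $L(a,\eta)=-a\eta/2$, with $a,\eta\in\{\pm1\}$, and for hard constraints $Z\subset\{\pm1\}^P$.

\begin{theorem}\label{t:lower}
There are a kernel $k$ and a constant $c>0$ such that the following hold for all large $N$. Every problem below satisfies Assumptions~\ref{a:bl} and~\ref{a:reg} with $\mathsf g=1$ and $\kappa=2$. In (a)--(c) the pairs $(x_p,y_p)$ are i.i.d.
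\begin{enumerate}
\item[(a)] For any $P$ and $Z=\{\pm1\}^P$, every estimator has expected excess risk at least $cN^{-2/5}$ on some problem.
\item[(b)] If $|P|\ge N^{3/4}$, then for every $\lambda>0$ there are a problem and a constraint for which
\[\E\,\Reg_\Omega(\hat g_\lambda)\ge c\max\big\{N^{-1/3},\min(1,\sqrt\lambda)\big\}.\]
\item[(c)] If $|P|\ge N$ and $Z=\{\pm\mathbf 1\}$, there are two problems such that every estimator has expected excess risk at least $cN^{-1/2}$ on one of them. Yet one fixed score has $\sup_bR_b\le1/N$ on both.
\item[(d)] For even $|P|$, there are a constraint and a family of problems that satisfy the within-locality assumption of \cite{cbr}, with $d(p,q)=|p-q|$ and decay rate $1$, on which the minimax excess risk is at least $cN^{-1/4}$.
\end{enumerate}
\end{theorem}

By (a), the calibrated estimator is minimax optimal. By (b), the choice $\lambda\asymp N^{-1/2}$ gains nothing from the margin, and no choice of $\lambda$ can replace calibration. When $N=n|P|$, its size condition reads $|P|\ge n^3$. By (c), the additive term of Theorem~\ref{t:cal} has the right order in $N$ up to its logarithm, even for estimators that know the structure.

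\section{Conclusion}

Locality matters at prediction time as well as during training. When no part is nearly determined by the others, any structure acts on a part only through a random offset. One-part accuracy and calibration then suffice for all structures, and for independent parts they are also necessary. We leave two questions open: $1)$ whether the rate $N^{-2/5}$ can be reached for dependent parts without knowing the input law, and $2)$ which structures admit fast rates when input windows overlap.

\begin{thebibliography}{99}\small
\bibitem{at} J.-Y. Audibert and A. Tsybakov. Fast learning rates for plug-in classifiers. {\em Ann. Statist.}, 2007.
\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. {\em Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{cabannes} V. Cabannes, F. Bach and A. Rudi. Fast rates for structured prediction. {\em COLT}, 2021.
\bibitem{cbl} N. Cesa-Bianchi and G. Lugosi. {\em Prediction, Learning, and Games}. Cambridge University Press, 2006.
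\bibitem{chatterjee} S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.
\bibitem{cbr} C. Ciliberto, F. Bach and A. Rudi. Localized structured prediction. arXiv:1806.02402, 2018.
\bibitem{crr} C. Ciliberto, L. Rosasco and A. Rudi. A consistent regularization approach for structured prediction. {\em NIPS}, 2016.
\bibitem{matchings} R. Colini Baldeschi et al. Multicalibration yields better matchings. arXiv:2511.11413, 2025.
\bibitem{lossoi} P. Gopalan, L. Hu, M. Kim, O. Reingold and U. Wieder. Loss minimization through the lens of outcome indistinguishability. {\em ITCS}, 2023.
\bibitem{gstt} P. Gopalan, K. Stavropoulos, K. Talwar and P. Tankala. Efficient calibration for decision making. arXiv:2511.13699, 2025.
\bibitem{hlry} L. Hu, I. Livni-Navon, O. Reingold and C. Yang. Omnipredictors for constrained optimization. {\em ICML}, 2023.
\bibitem{hkm} Y. Hu, N. Kallus and X. Mao. Fast rates for contextual linear optimization. {\em Management Science}, 2022.
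\bibitem{lnpr} D. Lee, G. Noarov, M. Pai and A. Roth. Online minimax multiobjective optimization: multicalibeating and other applications. {\em NeurIPS}, 2022.
\bibitem{mr} J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. {\em Comptes Rendus Math\'ematique}, 2022.
\bibitem{mvv} K. Mulmuley, U. Vazirani and V. Vazirani. Matching is as easy as matrix inversion. {\em Combinatorica}, 1987.
\bibitem{nrrx} G. Noarov, R. Ramalingam, A. Roth and S. Xie. High-dimensional prediction for sequential decision making. arXiv:2310.17651, 2023.
\bibitem{nbr} A. Nowak-Vila, F. Bach and A. Rudi. A general theory for structured prediction with smooth convex surrogates. arXiv:1902.01958, 2019.
\bibitem{okk} P. Okoroafor, R. Kleinberg and M. Kim. Near-optimal algorithms for omniprediction. arXiv:2501.17205, 2025.
\bibitem{rossellini} R. Rossellini, J. Soloff, R. Barber, Z. Ren and R. Willett. Can a calibration metric be both testable and actionable? {\em COLT}, 2025.
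\bibitem{rcr} A. Rudi, G. Canas and L. Rosasco. On the sample complexity of subspace learning. {\em NIPS}, 2013.
\bibitem{tsybakov} A. Tsybakov. {\em Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{zhao} S. Zhao, M. Kim, R. Sahoo, T. Ma and S. Ermon. Calibrating predictions to decisions: a novel approach to multi-class calibration. {\em NeurIPS}, 2021.
\bibitem{zvs} K. Ziliaskopoulos, A. Vinel and A. Smith. The curvature of regret in contextual linear optimization. arXiv:2610.01980, 2026.
\end{thebibliography}

\appendix
\section*{Appendix}

\begin{itemize}
\item Appendix~\ref{app:cmp} proves the exact comparison, Theorem~\ref{t:exact}.
\item Appendix~\ref{app:cal} analyzes the two calibration procedures.
\item Appendix~\ref{app:rates} proves the learning rates of Theorem~\ref{t:rates}.
\item Appendix~\ref{app:lower} proves the lower bounds of Theorem~\ref{t:lower}.
\end{itemize}
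We fix jointly measurable versions of the conditional densities, bounded by $\Lambda$ everywhere. Every map $e_b$ is a pointwise limit of such maps with rational offsets, so the suprema over $b$ below are measurable.

\section{Comparison Inequality}\label{app:cmp}

The proof combines two classical ideas. With the other costs fixed, the optimal label of a part is a threshold function of its own cost, as in the isolation lemma \cite{mvv}. Costs can also be replaced one at a time, as in Lindeberg's method and its use for spin glasses \cite{chatterjee}.

\begin{lemma}\label{l:cavity}
Let Assumption~\ref{a:wl} hold. Let $Q$ be a score, let $(v_p)$ be its draws on $x$, and let $\hat z$ be the decoded output. Let $g:\mathcal X\to\R^K$ be bounded, and put $u_p=g(x_p)$. Then, with $\xi\sim\mu$ and $v'\sim Q(\xi)$,
\begin{align}
\frac1{|P|}\E\big[\Phi(v)-\Phi(u)\big]&\le\E_w\sup_b\ \E\,w(\xi)\big[m_b(v')-m_b(g(\xi))\big],\label{e:swap}\\
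\frac1{|P|}\sum_p\E\big[u_p(\hat z_p)-v_p(\hat z_p)\big]&\le\E_w\sup_b\ \E\,w(\xi)\ip{g(\xi)-v'}{e_b(v')}.\label{e:own}
\end{align}
\end{lemma}

\begin{proof}
Fix $p$. For any costs $(s_q)_{q\in P}$, define
\[
\beta_a=\min_{z:\,z_p=a}\ \sum_{q\ne p}s_q(z_q)+\Omega(z)\ \in\R\cup\{+\infty\}.
\]
The offset $\beta$ depends only on $s_{-p}$, has a finite entry, and satisfies $\Phi(s)=m_\beta(s_p)$. Let $\mathcal G_p=\sigma(x_{-p},v_{-p})$. Since the scores are drawn independently, given $\mathcal G_p$ the part $x_p$ has density $w$ and $v_p\sim Q(x_p)$.

Order $P$, and pass from $u$ to $v$ one coordinate at a time. The $p$-th step changes $\Phi$ by $m_\beta(v_p)-m_\beta(u_p)$, where $\beta$ is $\mathcal G_p$-measurable. The costs are bounded, so infinite entries of $\beta$ can be replaced by large finite ones. Conditioning on $\mathcal G_p$ and averaging over $p$ gives \eqref{e:swap}.

For \eqref{e:own}, compute $\beta$ from $v_{-p}$. For each $a$ with $\beta_a<\infty$, let $z^a$ be the lexicographically first minimizer defining $\beta_a$, and let $r_a$ be its lexicographic rank among these minimizers. All of these objects are $\mathcal G_p$-measurable. The label $\hat z_p$ is the minimizer of $v_p(a)+\beta_a$ of smallest rank. Define $b^l_a=\beta_a+r_a/l$ when $\beta_a<\infty$, and $b_a^l=l$ otherwise. For every value of $v_p$, the vector $e_{b^l}(v_p)$ is the basis vector of $\hat z_p$ for all large $l$. By dominated convergence, $\E[u_p(\hat z_p)-v_p(\hat z_p)\mid\mathcal G_p]$ is at most the supremum in \eqref{e:own}. Take expectations and average over $p$.
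\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:exact}]
Put $u_p=g^*(x_p)$. By Assumption~\ref{a:bl}, $|P|\,\mathcal E(f^*)=\E\Phi(u)$. Hence
\begin{equation}\label{e:split}
|P|\,\Reg_\Omega(Q)=\E\big[\Phi(v)-\Phi(u)\big]+\sum_p\E\big[u_p(\hat z_p)-v_p(\hat z_p)\big],
\end{equation}
and Lemma~\ref{l:cavity} gives the upper bounds.

For the lower bound, fix $b,b'\in\R^K$. Set $\epsilon=\sqrt{\log(|P|)/|P|}$ and $c=\E m_b(v_p)-\E m_{b'}(v_p)-\epsilon$, and consider the structure with two branches
\[
\Omega(z)=\min\Big\{\sum_pb_{z_p},\ \sum_pb'_{z_p}+c|P|\Big\}.
\]
Let $E$ be the event $\sum_pm_{b'}(v_p)+c|P|<\sum_pm_b(v_p)$. The variables $m_b(v_p)-m_{b'}(v_p)$ are i.i.d.\ and lie in an interval of length $2$. Hoeffding's inequality gives $\Pr(E^c)\le e^{-|P|\epsilon^2/2}=|P|^{-1/2}$.

On $E$, the decoder gives each part the label $e_{b'}(v_p)$, and $\Omega(\hat z)$ equals its second branch. Also $\Phi(u)\le\sum_pm_b(u_p)$ always. So the excess risk given $(x,v)$ is nonnegative everywhere, and on $E$ it is at least
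\[
W=c+\frac1{|P|}\sum_p\Big[\ip{u_p-v_p}{e_{b'}(v_p)}+m_{b'}(v_p)-m_b(u_p)\Big].
\]
By the choice of $c$, we have $\E W=\sA(b)+\sO(b')-\epsilon$ and $W\le3$. Therefore
\[
\Reg_\Omega(Q)\ge\E[W\mathbf 1_E]\ge\sA(b)+\sO(b')-\epsilon-3|P|^{-1/2}.
\]
Take the supremum over $b$ and $b'$.
\end{proof}

\section{Calibration}\label{app:cal}

For any classifier $h$, we have $m_b(v)\le\ip{v+b}{h}=\ip{v-g^*}{h}+\ip{g^*+b}{h}$. The integrand of $R_b(h)$ is nonnegative and $w\le\Lambda$, so
\begin{equation}\label{e:A}
\sA_w(b)\le\E\,w(\xi)\ip{v-g^*(\xi)}{h(\xi)}+\Lambda R_b(h).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:cal}]
{\em Counting the tests.} Shift $b$ so that $\min_ab_a=0$, and lower every entry above $2$ to $2$. For $u,v\in\mathcal I^K$, this changes neither $e_b(v)$ nor $m_b(v)-m_b(u)$. So we may assume $b\in[0,2]^K$. On $\mathcal V$, the map $e_b$ is determined by the integers $\lfloor Nb_a\rfloor$ and by the order of the fractional parts of the $Nb_a$, with ties ordered by label. Thus $|\mathcal T|\le T$.

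{\em Step 3 is feasible.} We have $\|\bar\tau_i(\xi,v)\|_1\le\Lambda$. For each $u\in\mathcal I^K$, a nearest grid point $v$ therefore has $\ip{v-u}{\bar\tau_i(\xi,v)}\le\Lambda/N$. The expected payoff is affine in $u$ and in the law of $v$. By the minimax theorem, one law works for all $u$.

{\em The tests are passed.} Let
\[
\delta(w,\tau)=\E\,w(\xi)\ip{v-g^*(\xi)}{\tau(\xi,v)},\qquad\xi\sim\mu,\quad v\sim\hat Q(\xi).
\]
Since $Q_i$ depends only on the first $i-1$ pairs, $N\delta(w,\tau)=\sum_i\E_{i-1}U_i(w,\tau)$, where $\E_{i-1}$ conditions on these pairs. Fix $w$. The gains $U_i$ lie in $[-\Lambda,\Lambda]$. Hoeffding's lemma for martingales and the sub-Gaussian maximal inequality give
\[
\E\max_\tau\sum_i(\E_{i-1}U_i-U_i)(w,\tau)\le\Lambda\sqrt{2N\log T}.
\]
The regret bound for exponential weights \cite[Thm.~2.2]{cbl} gives
\[
\max_\tau\sum_iU_i(w,\tau)\le\sum_i\sum_\tau q_i^w(\tau)U_i(w,\tau)+\Lambda\sqrt{2N\log T}.
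\]
By steps 2 and 3 with $u=\varphi(\eta_i)$, we have $\E_w\sum_\tau q_i^w(\tau)U_i(w,\tau)\le\Lambda/N$ for each $i$. Hence
\[
\E\,\E_w\max_\tau\delta(w,\tau)\le\Lambda/N+2\Lambda\sqrt{2\log (T)/N}.
\]

{\em Conclusion.} The tests $-e_b$ give $\sO_w(b)\le\max_\tau\delta(w,\tau)$ for all $b$. The function $\sA_w$ is $2$-Lipschitz, so \eqref{e:A} gives
\[
\sup_b\sA_w(b)\le\max_\tau\delta(w,\tau)+\Lambda\max_{b\in\mathcal B}\min_{h\in\mathcal C}R_b(h)+2/N.
\]
Add the two bounds and apply Theorem~\ref{t:exact}. The additive terms total at most $4\Lambda/N+4\Lambda\sqrt{2\log(T)/N}\le10\Lambda\sqrt{\log(T)/N}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:black}]
Draw $J=\lceil\log_2(N|\mathcal B|)\rceil$ independent samples of size $N$. Run each algorithm on each sample, and let $\mathcal C$ collect the outputs. By Markov's inequality and a union bound, $\max_{b\in\mathcal B}\min_{h\in\mathcal C}R_b(h)\le2\varepsilon$ except with probability $|\mathcal B|2^{-J}\le1/N$. This maximum never exceeds $3$. Apply Theorem~\ref{t:cal} on one more sample, noting that $\log T=O(K\log(KN))$.
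\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:iso}]
Subtracting $g_2^*$ from both coordinates of $g^*$ shifts $\sA$ and $\sO$ by opposite constants, and leaves $R_b$ unchanged. So we may compute $\sD$ with $g^*=(s,0)$, where $s=g_1^*-g_2^*$. Put $d_i=\varphi(\eta_i)_1-\varphi(\eta_i)_2$. For a lower half-line $H$ (open or closed, possibly empty or $\R$), let
\[
\rho(H)=\int_{r\in H}(\iota\circ r-s)\,d\mu,\qquad\hat\rho(H)=\frac1N\sum_{i:\,r(\xi_i)\in H}\big(\iota(r(\xi_i))-d_i\big).
\]
The unconstrained isotonic fit already has values in $[-1,1]$. Lowering the fitted values on $H$ preserves monotonicity, so optimality gives $\hat\rho(H)\le0$. If $H$ is a sublevel set of $\iota$, the fitted values on $H$ can also be raised slightly, and then $\hat\rho(H)=0$.

Let $\vartheta=b_2-b_1$. By \eqref{e:A} with $h=e_b\circ g$, we have $\sA(b)\le\rho((-\infty,\vartheta])+R_b(e_b\circ g)$. Also $\sO(b)=-\rho(\{\iota\le\vartheta\})$. Thus
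\[
\sD(\tilde g)\le\sup_bR_b(e_b\circ g)+2\sup_H|\rho(H)-\hat\rho(H)|.
\]
Finally, $\iota\mathbf 1_H=\mathbf 1_H-\int_{-1}^1\mathbf 1_{H\cap\{\iota\le t\}}\,dt$. The last supremum is therefore at most three times the uniform empirical deviation of the class $\{\mathbf 1(r\in H)\}$, plus that of $\{d\,\mathbf 1(r\in H)\}$. Both have expectation $O(N^{-1/2})$: symmetrize, sort the sample by $r$, and apply Doob's maximal inequality. Theorem~\ref{t:exact} concludes the proof.
\end{proof}

\section{Learning Rates}\label{app:rates}

Throughout, $N^{-2/3}\le\lambda\le1$, and $\lesssim$ hides constants that depend only on $K,\mathsf g,\kappa$. We may assume that $N$ exceeds an absolute constant. Write $k_\xi=k(\xi,\cdot)$ and
\[
\Sigma=\int k_\xi\otimes k_\xi\,d\mu,\qquad\hat\Sigma=\frac1N\sum_ik_{\xi_i}\otimes k_{\xi_i},\qquad\hat\Sigma_\lambda=\hat\Sigma+\lambda I.
\]
Then $\alpha_i(\xi)=N^{-1}\ip{k_\xi}{\hat\Sigma_\lambda^{-1}k_{\xi_i}}$, and so
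\begin{equation}\label{e:alpha}
\|\alpha(\xi)\|_2^2=N^{-1}\ip{k_\xi}{\hat\Sigma_\lambda^{-1}\hat\Sigma\hat\Sigma_\lambda^{-1}k_\xi}\le(N\lambda)^{-1}.
\end{equation}
Decompose $\hat g_\lambda-g^*=B+V$, where $V=\sum_i\alpha_i\epsilon_i$ and $\epsilon_i=\varphi(\eta_i)-g^*(\xi_i)$. Given the design $(\xi_i)$, the $\epsilon_i$ are independent and centered, and each lies in a cube of side $1$. By \eqref{e:alpha}, $|V|\le\lambda^{-1/2}\le N$.

\begin{lemma}[Bias; see \cite{mr}]\label{l:bias}
$\E\int|B|^2d\mu\le4K\mathsf g^2\lambda$.
\end{lemma}

\begin{proof}
Fix a label $a$ and an independent $\xi_0\sim\mu$. Let $\bar g$ minimize $\sum_{i=0}^N(g-g_a^*)(\xi_i)^2+N\lambda\|g\|_{\mathcal F}^2$. Comparing with $g=g_a^*$ and using exchangeability gives $\E(\bar g-g_a^*)(\xi_0)^2\le\lambda\mathsf g^2$. By the Sherman--Morrison formula,
\[
B_a(\xi_0)=\big(1+N^{-1}\ip{k_{\xi_0}}{\hat\Sigma_\lambda^{-1}k_{\xi_0}}\big)(\bar g-g_a^*)(\xi_0).
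\]
The first factor is at most $2$, since $N\lambda\ge1$. Sum over $a$.
\end{proof}

Let $\Gamma_b(\xi)$ be the gap between the two smallest entries of $g^*(\xi)+b$. Assumption~\ref{a:reg} gives
\begin{equation}\label{e:margin}
\mu(\Gamma_b\le t)\le K^2\kappa t\qquad\text{for all }b\text{ and }t>0.
\end{equation}
For every $d\in\R^K$ we have, pointwise on $\mathcal X$,
\begin{align}
m_b(g^*)+\ip{d}{e_b(g^*)}-m_b(g^*+d)&\le(2|d|-\Gamma_b)_+,\label{e:p1}\\
\ip{g^*+b}{e_b(g^*+d)}-m_b(g^*)&\le(4|d|-\Gamma_b)_+.\label{e:p2}
\end{align}
Indeed, both left sides vanish if $e_b(g^*+d)=e_b(g^*)$. Otherwise the left side of \eqref{e:p2} lies in $[\Gamma_b,2|d|]$, and the two left sides sum to at most $2|d|$. For a fixed density $w\le\Lambda$, define
\[
F_b=\int(8|V|-\Gamma_b)_+\,d\mu,\qquad F_b^w=\frac1\Lambda\int w\,\big[m_b(g^*)-m_b(g^*+2V)\big]\,d\mu .
\]

\begin{lemma}[Noise]\label{l:noise}
Both $\E\sup_bF_b$ and $\E\sup_bF_b^w$ are $\lesssim(N\lambda)^{-1}+\sqrt{\log (N)/N}$.
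\end{lemma}

\begin{proof}
{\em Means.} Condition on the design. Hoeffding's inequality and \eqref{e:alpha} give $\Pr(8|V(\xi)|>t)\le2Ke^{-N\lambda t^2/32}$ for each $\xi$. With \eqref{e:margin}, the conditional mean of $F_b$ is at most
\[
\int_0^\infty2Ke^{-N\lambda t^2/32}\,K^2\kappa t\,dt\lesssim(N\lambda)^{-1}.
\]
The conditional mean of $F_b^w$ is no larger, by \eqref{e:p1} with $d=2V$ and because $V$ is centered.

{\em Concentration.} By \cite[Lemma 3.6]{rcr}, if $\frac9N\log\frac N\delta\le\lambda\le\|\Sigma\|$, then $\|(\Sigma+\lambda I)^{1/2}\hat\Sigma_\lambda^{-1/2}\|^2\le2$ with probability at least $1-\delta$. So the event $E=\{\|\Sigma^{1/2}\hat\Sigma_\lambda^{-1/2}\|^2\le2\}$ has probability at least $1-N^{-2}$; it always holds when $\lambda>\|\Sigma\|$. On $E$, every $c\in\R^N$ satisfies
\[
\Big\|\sum_ic_i\alpha_i\Big\|_{L^2(\mu)}\le\sqrt2\,\Big\|\hat\Sigma_\lambda^{-1/2}\frac1N\sum_ic_ik_{\xi_i}\Big\|_{\mathcal F}\le\sqrt{2/N}\,\|c\|_2 .
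\]
Fix a design in $E$, and let $F$ be $F_b$ or $F_b^w$. Then $F$ is a convex function of $(\epsilon_i)\in\R^{NK}$, with Euclidean Lipschitz constant at most $8\sqrt{2/N}$. Let $F^{(i)}$ be its infimum as $\epsilon_i$ ranges over its cube. The subgradient inequality gives $\sum_i(F-F^{(i)})^2\le128K/N$. By \cite[Thm.~6.7]{blm}, a bound $\sum_i(F-F^{(i)})^2\le\nu$ implies $\Pr(F>\E F+t)\le e^{-t^2/(2\nu)}$. So $F$ exceeds its conditional mean by $t$ with probability at most $e^{-Nt^2/(256K)}$.

{\em Union bound.} Shift $b$ so that $\min_ab_a=0$. Since $|V|\le N$, lowering the entries above $9N$ to $9N$ changes neither functional. Both are $2$-Lipschitz in $b$. Up to an error $2/N$, each supremum is thus a maximum over $(9N^2+1)^K$ offsets. A union bound and integration of the tail prove the claim on $E$. Off $E$, both functionals are at most $8N$, which contributes at most $8/N$.
\end{proof}

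\begin{proof}[Proof of Theorem~\ref{t:rates}]
(a) Let $\Psi(g)=|P|^{-1}\E_x\Phi((g(x_p))_p)$. This functional is concave, and $|\Psi(g)-\Psi(g')|\le\int|g-g'|\,d\mu$. Put $d=B+V$ and $\ell=|P|^{-1}\E_x\sum_pd(x_p)_{\hat z_p}$. By \eqref{e:split}, $\Reg_\Omega(\hat g_\lambda)=\Psi(g^*+d)-\Psi(g^*)-\ell$. Using $\hat z$ as a candidate in \eqref{e:Phi} gives $\Psi(g^*+2d)\le\Psi(g^*+d)+\ell$. Hence
\begin{align*}
\Reg_\Omega(\hat g_\lambda)&\le2\Psi(g^*+d)-\Psi(g^*+2d)-\Psi(g^*)\\
&\le4\int|B|\,d\mu+2\Psi(g^*+V)-\Psi(g^*+2V)-\Psi(g^*).
\end{align*}
Jensen's inequality gives $\E\Psi(g^*+V)\le\Psi(g^*)$. Applying \eqref{e:swap} to the score $g^*$ and the function $g^*+2V$ gives $\Psi(g^*)-\Psi(g^*+2V)\le\Lambda\E_w\sup_bF_b^w$. By Lemmas~\ref{l:bias} and~\ref{l:noise},
\[
\E\,\Reg_\Omega(\hat g_\lambda)\lesssim\sqrt\lambda+\Lambda\Big((N\lambda)^{-1}+\sqrt{\log(N)/N}\Big)\lesssim\Lambda\sqrt\lambda .
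\]

(b) By \eqref{e:p2} and convexity, $2R_b(e_b\circ\hat g_\lambda)\le F_b+\int(8|B|-\Gamma_b)_+\,d\mu$. For any $t>0$,
\[
(8|B|-\Gamma_b)_+\le t\,\mathbf 1(\Gamma_b\le t)+64|B|^2/t .
\]
Take $t=\lambda^{1/3}$, and use \eqref{e:margin} and the two lemmas. This gives
\[
\E\sup_bR_b(e_b\circ\hat g_\lambda)\lesssim\lambda^{2/3}+(N\lambda)^{-1}+\sqrt{\log(N)/N},
\]
which is $\lesssim N^{-2/5}$ for $\lambda=N^{-3/5}$. Apply Theorem~\ref{t:cal}, or Proposition~\ref{p:iso}, conditionally on $\hat g_\lambda$.
\end{proof}

\section{Proof of the Lower Bounds}\label{app:lower}

All the problems have parts $\xi=(u,j)\in[-1,1]\times\{0,1,2,\dots\}$ and the kernel
\[
k\big((u,j),(u',j')\big)=\tfrac12\big(uu'+\mathbf 1(j=j')\big).
\]
Its space consists of the functions $\sigma u+\theta_j$, with squared norm $2(\sigma^2+\sum_j\theta_j^2)$. Labels are conditionally independent, with mean
\[
s(u,j)=u/2+\theta_j,\qquad\sum_j\theta_j^2\le1,\qquad|\theta_j|\le\tfrac14 .
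\]
The coordinates of $g^*$ are $\pm s/2$, which have norm at most $1$. When $u$ is uniform on $[-1,1]$ and independent of $j$, the density of $s(\xi)$ is at most $1$. Choosing the wrong sign on a part costs $|s|$. Two signs with means $s,s'\in[-\frac34,\frac34]$ have Kullback--Leibler divergence at most $3(s-s')^2$. We use the standard testing inequalities of \cite[Ch.~2]{tsybakov}.

\paragraph{Proof of (a).} Let $t=N^{-1/5}/3$ and $M=\lfloor t^{-2}\rfloor$. With probability $1-t$, take $j=0$ and $u$ uniform on $[-1,1]$. Otherwise take $j$ uniform on $[M]$ and $u$ uniform on $[-t,t]$. Set $\theta_0=0$, and draw $\theta_1,\dots,\theta_M$ independently and uniformly from $\{\pm t\}$. For every $\theta$, the density of $s(\xi)$ is at most $2$.

Flipping one sign changes the law of the sample by a divergence of at most $12Nt^3/M\le24Nt^5<\frac12$. By Pinsker's inequality, any estimator of that sign errs with probability at least $\frac14$. The test input is independent of $\theta$ and of the sample. On a test part with $j\ge1$, the mean $s$ has the sign of $\theta_j$ and $|s|\ge t/2$. The average excess risk is therefore at least $t^2/8$.

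\paragraph{Proof of (b).} Let $u$ be uniform on $[-1,1]$ and independent of $j\in\{0,\dots,M\}$, where $M\le3N^{2/3}$ is chosen below. The coordinates of $\hat g_\lambda$ are $\pm\hat s/2$, where $\hat s=\hat\sigma u+\hat\theta_j$ is the ridge fit of the labels $\eta_i$. Let $n_j$ be the number of training parts with $j_i=j$, and let $\mathbf 1_j\in\R^N$ be their indicator. The normal equations give
\[
\hat\theta_j=\frac{\sum_{i:j_i=j}(\eta_i-\hat\sigma u_i)}{n_j+2N\lambda},\qquad
\hat\sigma=\frac{\mathbf u^\top H\boldsymbol\eta}{\mathbf u^\top H\mathbf u+2N\lambda},\qquad H=I-\sum_j\frac{\mathbf 1_j\mathbf 1_j^\top}{n_j+2N\lambda}.
\]
Let $\Pi$ project onto the span of the $\mathbf 1_j$. Then $I-\Pi\preceq H\preceq I$, so Cauchy--Schwarz gives $\hat\sigma^2\le N/\mathbf u^\top(I-\Pi)\mathbf u$. Now $\|\mathbf u\|_2^2/N\to\frac13$ in probability, and $\E\,\mathbf u^\top\Pi\mathbf u\le(M+1)/3=o(N)$. Hence, with probability $1-o(1)$, we have $|\hat\sigma|\le2$ and consequently $|\hat s|\le5$. All $o(1)$ terms here and below are uniform in $\lambda$.

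{\em Case $\lambda\ge N^{-2/3}$.} Take $Z=\{\pm\mathbf 1\}$. Put $\lambda_0=\min(\lambda,\frac1{24})$, $M=\lceil2/\lambda_0\rceil$ and $t=1/(3\sqrt M)$. Give $j=0$ probability $\pi_0=\frac12$ and $\theta_0=-t$. Give each $j\in[M]$ probability $\pi_j=\frac1{2M}$ and $\theta_j=2t$. Then $\int s\,d\mu=t/2$.

The decoder is unchanged if we replace $\hat s$ by $\tilde s=(\lambda/\lambda_0)\hat s$. On the event above, $|\tilde s|\le24$, because $|\hat s|\le\|\hat s\|_{\mathcal F}\le1/\lambda$ always holds. We have
\[
\int\tilde s\,d\mu=\sum_ic_i(\eta_i-\hat\sigma u_i),\qquad c_i=\frac{\pi_{j_i}}{n_{j_i}\lambda_0/\lambda+2N\lambda_0}.
\]
Condition on $(j_i)$, and assume $n_0\ge N/4$, which has probability $1-o(1)$. Then $c_i\le6/N$ for all $i$, and
\[
\sum_{i:j_i=0}c_i\ge\frac{n_0/2}{n_0+N/12}\ge\frac38,\qquad\sum_{i:j_i\ge1}c_i\le\frac1{4M\lambda_0}\le\frac18 .
\]
So $\sum_ic_i\eta_i$ has conditional mean at most $-t/8$, while $\sum_ic_iu_i$ is centered. Both have conditional variance at most $36/N=o(t^2)$. It follows that $\int\tilde s\,d\mu\le-t/16$ with probability $1-o(1)$.

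Since $|P|t^2\to\infty$, Chebyshev's inequality shows that, with probability $1-o(1)$, the average of $\tilde s$ over the test parts is negative and the average of $s$ exceeds $t/4$. The expected excess risk is at least $(1-o(1))t/4\ge c\sqrt{\lambda_0}$.

{\em Case $\lambda<N^{-2/3}$.} Take $Z=\{\pm1\}^P$, $\theta=0$, and $j$ uniform on $[M]$ with $M=\lceil N^{2/3}\rceil$. Fix $j$. Then $n_j/N^{1/3}\to1$ in probability, and $n_j^{-1/2}\sum_{i:j_i=j}(\eta_i,u_i)$ converges in law to a nondegenerate Gaussian. So, with probability bounded away from zero,
\[
\sum_{i:j_i=j}\eta_i\ge3\sqrt{n_j},\qquad\Big|\sum_{i:j_i=j}u_i\Big|\le\sqrt{n_j},\qquad|\hat\sigma|\le2,\qquad\tfrac12\le n_jN^{-1/3}\le2 .
\]
On this event $\hat\theta_j\ge r:=N^{-1/6}/6$, and so $\hat s(u,j)>0>s(u,j)$ for $-r/2<u<0$. Given $j$, these mistakes cost $r^2/32$. Averaging over $j$ gives the bound $cN^{-1/3}$.

\paragraph{Proof of (c).} Let $j=0$, let $u$ be uniform on $[-1,1]$, and let $\theta_0=\pm t$ with $t=N^{-1/2}$. The two laws of the sample have divergence at most $12$. By the Bretagnolle--Huber inequality, any estimator of the sign has average error probability at least $e^{-12}/4$. By Chebyshev's inequality, the average of $u$ over the test parts lies in $[-t,t]$ with probability at least $\frac23$. In that case the wrong sign costs at least $t/2$, which proves the lower bound. The score defined by $\hat s=u/2$ is off by $t$ on both problems. At any offset it errs on a set of mass at most $t$, at cost at most $t$. So $R_b\le t^2=1/N$.

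\paragraph{Proof of (d).} Let $t=N^{-1/4}/3$ and $M=\lfloor t^{-2}\rfloor$, and draw $\theta$ as in (a). Split $P=\{1,\dots,|P|\}$ into consecutive couples. Independently for each couple, let its parts be $(u,j)$ and $(u,0)$, with $u$ uniform on $[-1,1]$ and $j$ independent and uniform on $[M]$. Let $Z$ force opposite labels within each couple.

The within-locality coefficient of \cite{cbr} is $\mathsf C_{p,q}=\E k(x_p,x_q)^2-\E k(x_p,x'_q)^2$, where $x'$ is an independent copy of $x$. It vanishes across couples. For the two parts of one couple, both expectations lie in $[0,\frac14]$. Hence $|\mathsf C_{p,q}|\le e^{-|p-q|}$ for all $p,q$, as required.

Flipping one sign changes the law of the sample by a divergence of at most $6Nt^2/M\le12Nt^4<\frac12$. The optimal labeling of a couple is determined by the sign of $\theta_j$, and the other labeling costs $t$ more. Each couple is thus mislabeled with probability at least $\frac14$, and the average excess risk is at least $t/8$. \qed

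\end{document}
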